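# ON THE ROBUST KNAPSACK PROBLEM WITH AN UNKNOWN PROTECTION LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust knapsack problem up to $\Gamma$ item weights may increase, each by at most $\delta$ times its nominal value, and every item is assumed to fit on its own. We ask how much profit is lost when the items must be ranked before the protection level $\Gamma\ge 0$ is chosen. We show that there is always a ranking whose longest feasible prefix earns a fraction $\Omega((1+\delta)^{-5/6})$ of the optimum for every $\Gamma$. The exponent $5/6$ is best possible, even for deterministic adaptive packing policies. The tight exponent becomes $1/2$ if the solution may be replaced by the most profitable item, as in the usual greedy heuristic. Without this option, it is $4/5$ when all items have the same relative deviation. For the fractional problem, the worst-case ratio of nested solutions is exactly $\delta/((1+\delta)\ln(1+\delta))$.

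**Key words.** knapsack problem, robust optimization, incremental optimization, worst-case ratio

**AMS subject classifications.** 90C27, 90C17, 90C59

## 1. Introduction

In the robust model of Bertsimas and Sim [2], a single parameter $\Gamma$ controls the compromise between profit and safety: a solution must remain feasible when any $\Gamma$ coefficients take their worst values. The proper value of $\Gamma$ is seldom evident. It may be set by someone other than the planner, or revised after part of the plan has been carried out. One would then like to have a single priority list of the items, to be cut at a point that depends on $\Gamma$.

Monaci and Pferschy [13] analyzed the robust knapsack problem in the worst case, in terms of the largest relative weight increase $\delta$. They proved that the robust optimum is at least $1/(1+\lceil\delta\rceil)$ times the nominal one for $\Gamma=1$, and at least $1/(1+\lceil 2\delta\rceil)$ times the nominal one for $\Gamma\ge2$. In the fractional case the factor is $1/(1+\delta)$. All three bounds are tight. They also studied a Robust Greedy algorithm, which scans the items by nonincreasing profit-to-weight ratio. Its worst-case ratio is at most $1/(1+\delta)$, even when its solution may be replaced by the most profitable item.

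The order used by Robust Greedy does not depend on $\Gamma$. This suggests a question that, to our knowledge, has not been considered: *how good is the best order that does not depend on $\Gamma$?* The results of [13] give a ratio of order $1/\delta$, either by the greedy order or by always using a fully protected solution. On the other hand, a knapsack of unknown *capacity* can always be packed with ratio $1/2$ [7].

We show that the answer is neither $1/\delta$ nor a constant. The table gives the best fraction of the optimum that can be guaranteed for all $\Gamma\geq 0$ simultaneously, assuming as in [13] that each item fits on its own.

| Setting | Worst-case ratio | Result |
|---|---|---|
| deterministic order | $\Theta((1+\delta)^{-5/6})$ | Theorem 3.3 |
| deterministic order, equal relative deviations | $\Theta((1+\delta)^{-4/5})$ | Theorem 5.1 |
| deterministic order or most profitable item | $\Theta((1+\delta)^{-1/2})$ | Theorem 4.2 |
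| nested fractional solutions | $\dfrac{\delta}{(1+\delta)\ln(1+\delta)}$ | Theorem 3.5 |
| randomized order, expected prefix profit | $(1+o(1))/\ln\delta$ as $\delta\to\infty$ | Corollary 3.6 |

In the first three rows the guarantee is obtained by simply cutting a list. The matching impossibility results hold for all deterministic policies, including those that skip items and adapt to what has fitted so far.

We use the standard notation of the *Knapsack Problem* (KP). There is a set $N=\{1,\dots,n\}$ of items with profits $p_j>0$ and nominal weights $w_j>0$, and the capacity is 1. For a vector $a$ and a set $S\subseteq N$ we write $a(S)=\sum_{j\in S}a_j$. We let $p_{\max}=\max_j p_j$.

## 2. The Uncertain Context

The weight of item $j$ may increase by a *deviation* $d_j\ge0$, up to $s_j=w_j+d_j$. Throughout the paper we fix $\delta>0$, put $u=1+\delta$, and consider instances with

$$s_j\le 1\quad\text{and}\quad d_j\le\delta w_j\qquad\text{for all } j\in N. \tag{2.1}$$

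An instance is *uniform* if $d_j=\delta w_j$ for all $j$.

The possible values $k=0,1,2,\dots$ of $\Gamma$ are called *levels*. The *load* of $x\in[0,1]^n$ at level $k$ is

$$\ell_k(x)=\sum_{j\in N}w_jx_j+\max_{T\subseteq N,\ |T|\le k}\ \sum_{j\in T}d_jx_j,$$

and $x$ is *$k$-feasible* if $\ell_k(x)\le1$. Sets are identified with their incidence vectors. The *Robust Knapsack Problem* (RKP) at level $k$ asks for a $k$-feasible set of maximum profit. We denote such a set by $S_k$ and its profit by $z_k$. All levels $k\ge n$ coincide, and $z_0\ge z_1\ge\dots\ge z_n\ge p_{\max}$.

A set $S$ is *safe* if $s(S)\le1$, that is, if it is feasible at every level. Single items are safe, and so is every $k$-feasible set with at most $k$ items.

We will use the dual description of the load due to Bertsimas and Sim [1, 2]. For a *threshold* $\rho\ge0$ let $w^\rho_j=\max\{w_j,\ s_j-\rho\}$. Then

$$\ell_k(S)=\min_{\rho\ge0}\ \{k\rho+w^\rho(S)\}, \tag{2.2}$$

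and the minimum is attained. The function $\rho\mapsto w^\rho_j$ is convex and nonincreasing, and $w_j\le w_j^\rho\le w_j^0=s_j\le uw_j$.

We consider two ways of packing a known instance at an unknown level.

- A *list* is an ordering of the items. At level $k$ it yields its longest $k$-feasible prefix. The resulting solutions are nested, so lowering the protection never removes an item.
- A *policy* offers the items one at a time. An item is packed, irrevocably, if and only if the resulting set is feasible at the true level. The next offer may depend deterministically on all previous outcomes.

Robust Greedy is a policy. A policy that offers the items in the order of a list packs at least the prefix that the list yields. When we describe a list by a sequence of sets, repeated items are skipped and unlisted items come last.

Measuring one ordering against the optima for all values of a parameter follows Hassin and Rubinstein [9]. Our two models are taken from the literature on (KP) with unknown capacity. There, Megow and Mestre [12] gave instance-dependent guarantees for lists, and Navarra and Pinotti [15] obtained the ratio $1/2$ when every item fits. Disser, Klimm, Megow and Stiller [7] proved that the best ratio for policies is exactly $1/2$. Nonlinear objectives are treated in [6, 10, 11]. These results do not apply to an unknown level, because the capacity used for protection depends on the chosen set.

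Within robust optimization, Chassein and Goerigk [4] studied cost uncertainty of unknown size and sought one solution that is good on average over all sizes. Büsing, Koster and Kutschka [3] allowed items to be removed once the weights are revealed, for a given $\Gamma$. Finally, the logarithmic mixing of solutions that we use in §3.2 is a standard device of online search and one-way trading [8].

The paper is organized as follows. Section 3 treats the integer and the fractional problem. Section 4 adds the option of taking the most profitable item, and §5 deals with uniform instances.

## 3. Worst-Case Price of an Unknown Protection Level

Let $z^\pi_k$ be the profit that a list or policy $\pi$ obtains at level $k$. Define

$$R^{\rm list}_\delta=\inf_I\ \max_{\pi}\ \min_{k\ge0}\ \frac{z_k^\pi(I)}{z_k(I)},$$

where $I$ ranges over the instances satisfying (2.1) and $\pi$ over the lists for $I$. Define $R^{\rm pol}_\delta$ in the same way for policies, so that $R^{\rm list}_\delta\le R^{\rm pol}_\delta$.

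We need two elementary lemmas. The first records the usual properties of Dantzig's greedy rule [5].

**LEMMA 3.1.** *Let $X$ be a nonempty item set with positive weights $a_j$ and $a(X)\le A$.*

1. *If $0<c\le A$, there are $Q\subseteq X$ and $j\in X$ with $a(Q)\le c$ and $p(Q)+p_j\ge c\,p(X)/A$.*
2. *If moreover $a_j\le c$ for all $j\in X$, some subset of $X$ has weight at most $c$ and profit at least $c\,p(X)/(2A)$.*
3. *If $p_{\max}\le q\le p(X)$, some subset of $X$ has profit at least $q$ and weight at most $2qA/p(X)$.*

*Proof.* Sort $X$ by nonincreasing $p_j/a_j$. Every prefix $Q$ satisfies $p(Q)\ge a(Q)p(X)/A$. For part 1, take the longest prefix of weight at most $c$ and the next item (any item if $Q=X$). For part 2, take the better of $Q$ and $\{j\}$. For part 3, take the shortest prefix of profit at least $q$; its profit is at most $2q$. □

Part 2 with $a=s$, $A=u$ and $c=1$ shows that

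$$\text{every set $S$ with $w(S)\le1$ has a safe subset of profit at least } p(S)/(2u). \tag{3.1}$$

The second lemma limits what a policy can learn about the level.

**LEMMA 3.2.** *Let $k'<k$. If a policy packs item $j$ at level $k$ but not at level $k'$, then at level $k'$ it packs an item $i$ with $w_i>w_j$ or $d_i>d_j$.*

*Proof.* The two runs agree until some offer $i$ has different outcomes. Let $S$ be the set packed before this offer. Since $k$-feasible sets are $k'$-feasible, $i$ is accepted at level $k'$ and rejected at level $k$. We have $j\notin S$. Moreover, $S\cup\{j\}$ is $k$-feasible, being part of the final solution at level $k$. If $w_i\le w_j$ and $d_i\le d_j$, then $S\cup\{i\}$ would be $k$-feasible too, a contradiction. □

### 3.1. The Integer Case

**THEOREM 3.3.**

$$\frac{1}{6\,(1+\delta)^{5/6}}\ \le\ R^{\rm list}_\delta\ \le\ R^{\rm pol}_\delta\ \le\ \frac{75}{(1+\delta)^{5/6}}\qquad\text{for all }\delta>0.$$

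*Proof.* We begin with the upper bound. Let $M=\lceil u/25\rceil$ and $L=M^{1/6}$. The instance has one item $o$ with $w_o=p_o=1$ and $d_o=0$. It also has five classes, indexed by $i\in\{0,1,2,4,5\}$. Class $i$ consists of $M$ identical items with weight $\sigma_i/u$, deviation $\delta\sigma_i/u$ and profit $v_i/M$. These parameters, and a level $i^+$ for each class, are as follows.

| $i$ | 0 | 1 | 2 | 4 | 5 |
|---|---|---|---|---|---|
| $\sigma_i$ | 1 | 0.96 | 0.48 | 0.24 | 0.192 |
| $v_i$ | $L^5$ | $L^4$ | $L^3$ | $L^2$ | $L$ |
| $i^+$ | 1 | 2 | 4 | 5 | 6 |

The whole of class $i$ is $i$-feasible. For $i=0$ its load is $M/u\le1$. For $i\ge1$ its load is at most $i\sigma_i+(M-1)/u\le 24/25+1/25$. Since also $z_6\ge p_o=1$, we get

$$z_0\ge L^5\qquad\text{and}\qquad z_{i^+}\ge v_i/L\ \text{ for every class } i.$$

Consider any policy. Its first offer is accepted at every level. If this offer is $o$, nothing else fits, and the ratio at level 0 is at most $L^{-5}$. We may therefore assume that the first offer is another item, so that $o$ is never packed.

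Call class $i$ *early* if one of its items is packed at some level $k\ge i^+$. The class of the first offer is early. Let $i$ be the smallest early class, and let $j$ be an item of this class that is packed at a level $k\ge i^+$.

At level $i^+$ the policy packs no item of a class $i'<i$, since that class would be early. Thus every item packed at level $i^+$ has weight, deviation and profit at most those of $j$. By Lemma 3.2, $j$ itself is packed at level $i^+$.

If $i=0$, then $s_j=1$ and no other item fits at level $i^+=1$. For $i=1,2,4,5$ the quantity $\sigma_i+(i^+-1)\sigma_5$ equals $1.152$, $1.056$, $1.008$ and $1.152$, respectively. So an $i^+$-feasible set containing $j$ has fewer than $i^+$ items. In all cases at most five items are packed at level $i^+$, and the ratio there is at most

$$\frac{5v_i/M}{v_i/L}=5M^{-5/6}\le 5\cdot25^{5/6}u^{-5/6}<75\,u^{-5/6}.$$

For the lower bound, apply Lemma 3.4 below with $b=0$ and take the list $H,B$. At levels above $k$ its prefix contains $H$, and at all other levels it contains $B$. □

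The lemma shows that two nested solutions suffice. Its version with $b=1$ will be used in §5.

**LEMMA 3.4.** *Let $b\in\{0,1\}$, $m=5-b$ and $\varepsilon=\frac16u^{-m/(m+1)}$. There are a level $k\ge b$, a safe set $H$ and a set $B$ such that $H\cup B$ is $k$-feasible, $p(H)\ge\varepsilon z_{k+1}$ and $p(B)\ge\varepsilon z_b$.*

*Proof.* Scale the profits so that $\varepsilon z_b=1$, and put $L=2\varepsilon u=\frac13u^{1/(m+1)}$. Then

$$z_b=6(3L)^m\ge486\,L^m. \tag{3.2}$$

Suppose that the lemma fails. This means that

$$p(H)<\varepsilon z_{k+1}\quad\text{whenever $k\ge b$, $H$ is safe, $p(B)\ge1$ and $H\cup B$ is $k$-feasible.} \tag{3.3}$$

Taking $H=B$ and $k=b$ shows that every safe set has profit less than 1. In particular, $p_{\max}\le z_n<1$. We will bound the growth of $z_k$ as $k$ decreases and contradict (3.2).

*Step 1: consecutive levels.* If $k\ge b$ and $z_k\ge1$, apply (3.3) to $S_k$ and the safe subset given by (3.1). This yields

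$$z_k<Lz_{k+1}. \tag{3.4}$$

The case $k=b$ shows that $L>1$, and hence $z_b>10$. Let $r\geq b$ be the largest level with $z_r\ge10$. If $r\le3$, then (3.4) gives $z_b<L^{r+1-b}z_{r+1}<10L^m$, contrary to (3.2). Hence $r\ge4$.

Let $\rho$ attain the minimum in (2.2) for $S_r$ at level $r$, and put $\eta=1-r\rho$. Then $0<w^\rho(S_r)\le\eta\le1$. By Lemma 3.1(1) there is a set $B\subseteq S_r$ with

$$w^\rho(B)\le\eta/2,\qquad p(B)\ge z_r/2-1\ge1.$$

We keep this set $B$ fixed.

For $1\le k\le r$ let $S'_k=\{j\in S_k: s_j\le1/k\}$. The set $S_k\setminus S_k'$ has fewer than $k$ items, since otherwise $\ell_k(S_k)>1$. It is therefore safe, and

$$p(S_k')>z_k-1\ge z_k/2,\qquad s(S_k')\le u. \tag{3.5}$$

Put $h=\lfloor r/2\rfloor+1$, so that $3\le h\le r$ and $1/h<2/r$.

*Step 2: from level 2 to level $h$.* By (3.5) and Lemma 3.1(2), there is $H\subseteq S'_2$ with $s(H)\le1/2$ and $p(H)\ge z_2/(8u)$. By (2.2),

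$$\ell_{h-1}(H\cup B)\le r\rho/2+\eta/2+1/2=1.$$

Thus (3.3) gives

$$z_2<4Lz_h. \tag{3.6}$$

*Step 3: from level $r$ to level $r+1$.* The set $S_r$ is not safe, so $1<s(S_r)\le u\eta$. By Lemma 3.1(2) it has a safe subset of profit at least $z_r/(2u\eta)$. Applying (3.3) to this subset and $S_r$ gives

$$z_r<L\eta\,z_{r+1},\qquad\text{and hence}\qquad 1/\eta<L. \tag{3.7}$$

*Step 4: from level $h$ to level $r+1$.* We claim that

$$z_h<8L^2z_{r+1}. \tag{3.8}$$

Case (i): $\eta\ge4/r$. Every item of $S_h'$ has $s_j\le\eta/2$. By Lemma 3.1(2) there is $H\subseteq S_h'$ with $s(H)\le\eta/2$ and $p(H)\ge\eta z_h/(8u)$. We have $\ell_r(H\cup B)\le r\rho+\eta=1$. So (3.3) and (3.7) give $z_h<4Lz_{r+1}/\eta<4L^2z_{r+1}$.

Case (ii): $\eta<4/r$. Let $Y=\{j\in S_h':w_j>1/r\}$. These items satisfy $s_j<2/r<2w_j$, so $s(Y)\le2$. By Lemma 3.1(2), $Y$ has a safe subset of profit at least $p(Y)/4$. Hence $p(Y)<4$, and

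$$p(S_h'\setminus Y)>z_h-5\ge z_h/2.$$

Apply Lemma 3.1(1) to $S'_h\setminus Y$ with $a=s$, $A=u$ and $c=1/r$. Let $H$ be the more profitable of the resulting sets $Q$ and $\{j\}$. Then $H$ is safe and $p(H)\ge z_h/(4ru)$.

We have $w^\rho(Q)\le1/r$ and $w_j^\rho\le\max\{1/r,\ 2/r-\rho\}$. Since $1/r=\rho+\eta/r$ and $r\ge4$, in either case

$$w^\rho(H)\le\rho+2\eta/r\le\rho+\eta/2 .$$

It follows that $\ell_{r-1}(H\cup B)\le(r-1)\rho+\rho+\eta=1$. Now (3.3) and (3.7) give

$$z_h<2rLz_r<2r\eta L^2z_{r+1}<8L^2z_{r+1},$$

which proves (3.8).

Finally, combine (3.4), (3.6) and (3.8) with $z_{r+1}<10$ to obtain

$$z_b<L^{2-b}\cdot4L\cdot8L^2\cdot10=320\,L^m .$$

This contradicts (3.2). □

The proof uses only that the sets $S_k$ are $k$-feasible and have nonincreasing profits. It examines $O(n)$ candidate pairs, each found by sorting. Running it on approximate solutions from the FPTAS for (RKP) (see [13, 14]) therefore gives a polynomial algorithm, at the cost of a factor arbitrarily close to 1.

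### 3.2. The Fractional Case

Let $\overline z_k$ be the largest profit of a $k$-feasible vector in $[0,1]^n$. A *fractional chain* is a sequence $x^0\ge x^1\ge\dots\ge x^n$ in $[0,1]^n$ in which each $x^k$ is $k$-feasible. We define

$$\overline R_\delta=\inf_I\ \max_{\text{chains}}\ \min_k\ \frac{p^\top x^k}{\overline z_k}.$$

This ratio can be determined exactly.

**THEOREM 3.5.**

$$\overline R_\delta=\frac{\delta}{(1+\delta)\ln(1+\delta)}\qquad\text{for all }\delta>0.$$

*The upper bound holds even for uniform instances, and even if $\overline z_k$ is replaced by $z_k$.*

*Proof.* For the upper bound, fix an integer $m\ge1$ and $\xi\in(0,1)$. For $i=0,\dots,m$ let $v_i=u^{i/m}$. Class $i$ consists of $n_i$ items with weight $1/n_i$, deviation $\delta/n_i$ and profit $v_i/n_i$. Put $k_i=n_{i+1}+\dots+n_m$. Choose $n_m,\dots,n_0$, in this order, so that $n_i\ge u$ and $\lceil\delta k_i\rceil\le\xi n_i$. Any $n_i-\lceil\delta k_i\rceil$ items of class $i$ form a $k_i$-feasible set, so $z_{k_i}\ge(1-\xi)v_i$.

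Consider a chain whose profit $P_i$ at level $k_i$ is at least $\alpha z_{k_i}$ for all $i$. Let $a_{0h}$ be the nominal weight of class $h$ that is packed at level $k_0$. For $i\ge1$, let $a_{ih}\ge0$ be the nominal weight of class $h$ that is added between levels $k_{i-1}$ and $k_i$. With $P_{-1}=0$ we have $P_i-P_{i-1}=\sum_hv_ha_{ih}$.

At level $k_t$ all items of the classes $h>t$ may deviate together. Hence

$$\sum_{i\le t}\Big(\sum_{h\le t}a_{ih}+u\sum_{h>t}a_{ih}\Big)\le1\qquad(t=0,\dots,m-1).$$

Let $F_t=(u-v_t)/\delta$, which decreases from $F_0=1$ to $F_m=0$. Multiply the $t$th inequality by $F_t-F_{t+1}$ and add. The right-hand sides sum to 1. For $i<m$, the coefficient of $a_{ih}$ is

$$F_i+\max\{v_h-v_i,\,0\}\ \ge\ F_i\,v_h/v_i,$$

where we used $F_i\le1\le v_i$. Summation by parts gives

$$1\ \ge\ \sum_{i<m}\frac{F_i}{v_i}(P_i-P_{i-1})
=\frac u\delta\,(1-u^{-1/m})\sum_{i<m}\frac{P_i}{v_i}
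\ \ge\ \alpha(1-\xi)\,\frac u\delta\,m\,(1-u^{-1/m}).$$

Since $m(1-u^{-1/m})\to\ln u$, the upper bound follows by letting $m\to\infty$ and $\xi\to0$.

For the lower bound, scale the profits so that $\overline z_0=u$. Every $0$-feasible vector has load at most $u$ at all levels. Dividing the nominal optimum by $u$ therefore shows that $1\le\overline z_k\le u$ for all $k$.

For $v\in[1,u]$, let $y(v)$ be an optimal fractional solution at the largest level $k\le n$ with $\overline z_k\ge v$. Then $p^\top y(v)\ge v$. At any level $k$, the load of $y(v)$ is at most 1 if $v\le\overline z_k$, and at most $u$ otherwise. Define

$$x^k=\frac1{\ln u}\left(\int_1^{\overline z_k}y(v)\,\frac{dv}v+\frac1u\int_{\overline z_k}^{u}y(v)\,\frac{dv}v\right).$$

These vectors lie in $[0,1]^n$ and are nonincreasing in $k$. As $\ell_k$ is convex and positively homogeneous, $\ell_k(x^k)\le1$. Finally,

$$p^\top x^k\ \ge\ \frac1{\ln u}\Big(\overline z_k-1+\frac{u-\overline z_k}{u}\Big)=\frac{u-1}{u\ln u}\ \overline z_k. \tag{3.9}$$

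□

For $\delta=1$ the ratio is $1/(2\ln2)\approx0.72$, whereas a single fully protected solution guarantees only $1/2$.

The same argument applies to randomized lists in the integer problem. Let $R^{\rm rand}_\delta$ be defined like $R^{\rm list}_\delta$, with a probability distribution on lists in place of $\pi$ and the expected profit at level $k$ in place of $z_k^\pi$.

**COROLLARY 3.6.** *For all $\delta>0$, with $u=1+\delta$,*

$$\frac{2u-1}{2u\ln(2u)}\ \le\ R^{\rm rand}_\delta\ \le\ \frac{u-1}{u\ln u}.$$

*Proof.* The expected incidence vectors of the prefixes form a fractional chain. The upper bound thus follows from Theorem 3.5.

For the lower bound, scale the profits so that $z_0=2u$. By (3.1), $z_k\in[1,2u]$ for all $k$. Draw $v\in[1,2u]$ with density $1/(v\ln(2u))$, and let $S$ be the optimal set at the largest level $k\le n$ with $z_k\ge v$. List first a safe subset of $S$ with profit at least $v/(2u)$, and then the rest of $S$. At any level $k$ this yields at least $v$ if $v\le z_k$, and at least $v/(2u)$ otherwise. The computation (3.9), with $2u$ in place of $u$, gives the claim. □

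## 4. Worst-Case Performance of the Best Greedy Order

The heuristic analyzed in [13, §4.2] returns the better of the Robust Greedy solution and the most profitable item. We now determine what this scheme can achieve with the best order that does not depend on the level. Let

$$W^{\rm list}_\delta=\inf_I\ \max_\pi\ \min_{k\ge0}\ \frac{\max\{z_k^\pi,\ p_{\max}\}}{z_k},$$

where $\pi$ ranges over lists, and define $W_\delta^{\rm pol}$ likewise for policies.

We first show that, at the cost of a constant factor, the thresholds in (2.2) can be made monotone in the level.

**LEMMA 4.1.** *There are thresholds $\rho_0\ge\rho_1\ge\dots\ge\rho_n\ge0$ and sets $X_0,\dots,X_n$ such that*

$$w^{\rho_k}(X_k)\le1-k\rho_k\quad\text{and}\quad p(X_k)\ge z_k/3\qquad(k=0,\dots,n).$$

*Proof.* Let $\theta_k$ attain the minimum in (2.2) for $S_k$ at level $k$, and set $\rho_k=\max_{k\le l\le n}\theta_l$. If $\rho_k=\theta_k$, take $X_k=S_k$. Otherwise $\rho_k=\theta_l>\theta_k$ for some $l>k$. In that case $l\rho_k\le1$ and $w^{\rho_k}(S_l)\le1-k\rho_k$.

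Let $Q$ be an inclusion-maximal subset of $S_k$ with $w^{\theta_k}(Q)\le1-l\theta_k$. It is $l$-feasible, so $p(Q)\le z_l$. If $Q=S_k$, take $X_k=S_l$. Otherwise choose $j\in S_k\setminus Q$ and let $Y=S_k\setminus(Q\cup\{j\})$. By the maximality of $Q$,

$$w^{\rho_k}(Y)\le w^{\theta_k}(Y)\le(l-k)\theta_k\le(l-k)\rho_k\le1-k\rho_k .$$

Since $p_j\le z_l$, we have $z_k\le2z_l+p(Y)$. The more profitable of $S_l$ and $Y$ can thus serve as $X_k$. □

**THEOREM 4.2.**

$$\frac1{48\sqrt{1+\delta}}\ \le\ W_\delta^{\rm list}\ \le\ W_\delta^{\rm pol}\ \le\ \frac8{\sqrt\delta}\qquad\text{for all }\delta>0.$$

*The upper bound holds even for uniform instances.*

*Proof.* For the upper bound we may assume $\delta\ge1$. Let $g=\sqrt\delta$, and let $T\ge g$ be a multiple of 4. Take a uniform instance with

- $T$ *large* items of deviation $2/T$ and profit $g$;
- $\lceil T\delta\rceil$ *small* items of deviation $1/T$ and profit 1.

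Consider the levels $T-t$ for $t=0,\dots,T/2$. Any $T/4$ large items form a safe set. Any $\lfloor t\delta\rfloor\ge t\delta/2$ small items form a $(T-t)$-feasible set. Averaging the two profits gives

$$z_{T-t}\ge\frac g8\,(T+gt).$$

Suppose that a policy achieves a ratio larger than $8/g$. Since $p_{\max}=g\le T$, its own profit at level $T-t$ must exceed $T+gt$. Let $a_t$ be the number of large items that it packs at this level. By Lemma 3.2, $a_t$ is nondecreasing in $t$.

We show by induction that $a_t\ge t+1$. We know that $a_t\ge t$, trivially for $t=0$ and by the induction hypothesis otherwise. Any $T-t$ items that include $t$ large ones have total deviation at least 1, so they are infeasible at level $T-t$. The policy therefore packs fewer than $T-t$ items, and its profit is less than $T+ga_t$. This forces $a_t>t$.

For $t=T/2$ we obtain more than $T/2$ large items at level $T/2$, which is infeasible. The upper bound follows.

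For the lower bound, put $\lambda=\sqrt u$ and $\varepsilon=1/(48\lambda)$. It suffices to consider the levels $0,\dots,n$. A partial list *serves* level $k$ if $p_{\max}\ge\varepsilon z_k$, or if it has a $k$-feasible prefix of profit at least $\varepsilon z_k$. Appending items preserves this property. We must find a list that serves all levels.

Let $k_0\le n$ be the largest level with $\varepsilon z_{k_0}>p_{\max}$; if there is none, we are done. With the thresholds of Lemma 4.1, define

$$\eta_k=1-k\rho_k>0,\qquad \overline\eta_k=1-(k-1)\rho_k\ge\eta_k,\qquad e_k=z_k/\eta_k .$$

By (2.2), a set of $w^{\rho_k}$-weight at most $\eta_k$ is $k$-feasible. For $k\geq1$, a set of $w^{\rho_k}$-weight at most $\overline\eta_k$ is $(k-1)$-feasible. For $p_{\max}\le q\le z_k/3$, Lemma 3.1(3) provides a set $Q_k(q)\subseteq X_k$ with

$$p(Q_k(q))\ge q,\qquad w^{\rho_k}(Q_k(q))\le6q/e_k. \tag{4.1}$$

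For $k\le k_0$ write $D_k=Q_k(\varepsilon z_k)$. Then $w^{\rho_k}(D_k)\le6\varepsilon\eta_k\le\eta_k/8$.

Call a level $k\le k_0$ *reachable* if there is a partial list $P$ such that

$$P\text{ serves all levels }k,\dots,n\qquad\text{and}\qquad w^{\rho_k}(P)\le\overline\eta_k/2. \tag{4.2}$$

The list $D_{k_0}$ shows that $k_0$ is reachable. Let $k$ be the smallest reachable level, with list $P$. If $k=0$ we are done, so assume $k\ge1$.

Put $e^*=\lambda z_k/\overline\eta_k\le\lambda e_k$. Call a level $t<k$ *critical* if $e_t\ge e^*$ or $z_t\ge4\lambda z_k$. Let $h\in\{0,\dots,k\}$ be the smallest level such that none of $h,\dots,k-1$ is critical. Then $z_h\le4\lambda z_k$, so $p_{\max}<\varepsilon z_h\le z_k/12$. The set $Q=Q_k(\varepsilon z_h)$ is therefore defined, and (4.1) gives $w^{\rho_k}(Q)\le\eta_k/2$. Appending $Q$ to any list that satisfies (4.2) produces a $(k-1)$-feasible set. Hence

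$$\text{any list satisfying (4.2), followed by $Q$, serves all levels } h,\dots,n. \tag{4.3}$$

It remains to show that $h=0$. Otherwise the level $t=h-1$ is critical. In each of the following cases we find a reachable level below $k$, which is a contradiction.

Case (i): $e_t<e^*$. Then $z_t\ge4\lambda z_k$, so $\eta_t=z_t/e_t>4\overline\eta_k$. Since $\rho_t\ge\rho_k$, the list $P,Q,D_t$ has $w^{\rho_t}$-weight at most $\overline\eta_k+\eta_t/8\le\eta_t/2$. It is thus $t$-feasible and serves level $t$. By (4.3), $t$ is reachable.

Case (ii): $e_t\ge e^*$. We discard $P$ and start again from $H=Q_t(\varepsilon z_k)$. By (4.1),

$$w^{\rho_t}(H)\le\frac{\eta_t}8,\qquad s(H)\le u\,w^{\rho_t}(H)\le\frac{6u\varepsilon z_k}{e^*}=\frac{\overline\eta_k}8\le\frac18 .$$

So $H$ is safe and satisfies (4.2).

Case (iia): $h=k$. The list $H,D_t$ has $w^{\rho_t}$-weight at most $\eta_t/4$. Hence $t=k-1$ is reachable.

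Case (iib): $h<k$. By (4.3), the list $H,Q$ serves all levels $h,\dots,n$. Since $h$ is not critical, $e_h<\lambda e_k$, and so

$$w^{\rho_h}(Q)\le w^{\rho_k}(Q)\le6\varepsilon\eta_he_h/e_k\le\eta_h/8 .$$

Write $\rho_h=\tau\rho_t$ with $\tau\in[0,1]$. From $t\rho_t\le1$ we get $1-\tau\le1-t\rho_h=\overline\eta_h$. From $\rho_t\ge\rho_h$ we get $\eta_t\le\overline\eta_h$. Convexity in the threshold now gives

$$w^{\rho_h}(H)\le(1-\tau)\,s(H)+\tau\,w^{\rho_t}(H)\le\overline\eta_h/4 .$$

The list $H,Q$ thus has $w^{\rho_h}$-weight at most $3\overline\eta_h/8$, and $h$ is reachable. □

In the upper bound $T$ can be arbitrarily large. The bound therefore persists if the solution may be replaced by the best feasible set of any fixed number of items.

## 5. The Case of Uniform Deviations

Uniform instances describe weights that are all known up to the same percentage. They receive separate attention in [13, §5], and they are already worst possible for the price of robustness. The same holds in Theorems 3.5 and 4.2. It does not hold in Theorem 3.3, where restricting to uniform instances changes the exponent.

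Let $U_\delta^{\rm list}$ and $U_\delta^{\rm pol}$ be defined like $R_\delta^{\rm list}$ and $R_\delta^{\rm pol}$, with the infimum taken over uniform instances.

**THEOREM 5.1.**

$$\frac1{48\,(1+\delta)^{4/5}}\ \le\ U_\delta^{\rm list}\ \le\ U_\delta^{\rm pol}\ \le\ \frac{66}{(1+\delta)^{4/5}}\qquad\text{for all }\delta>0.$$

*Proof.* For the upper bound, modify the instance of Theorem 3.3. Delete class 0, set $L=M^{1/5}$, and give item $o$ weight $1/u$ and deviation $\delta/u$. The instance is now uniform. We consider only levels $k\ge1$, at which $o$ still fits with no other item.

If $o$ is offered first, the ratio at level 1 is at most $L^{-4}$. Otherwise the argument on early classes applies unchanged and gives a level with ratio at most

$$5L/M=5M^{-4/5}<66\,u^{-4/5}.$$

For $u<4$ the lower bound follows from Theorem 3.3. Let $u\ge4$, and take $k$, $H$ and $B$ from Lemma 3.4 with $b=1$, so that $\varepsilon=\frac16u^{-4/5}$. By uniformity, $w(H)\le1/u\le1/4$, and $w_j\le1/4$ for every item. Lemma 3.1(2) gives sets $B'\subseteq B$ and $Q\subseteq S_0$ with

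$$w(B')\le1/4,\quad p(B')\ge\varepsilon z_1/8,\qquad w(Q)\le1/2,\quad p(Q)\ge z_0/4 .$$

Take the list $H,B',Q$. Its prefix contains $H$ at all levels above $k$, contains $B'$ at levels $1,\dots,k$, and contains $Q$ at level 0. Its ratio is therefore at least $\varepsilon/8$. □

The upper bound does not use level 0. Together with Lemma 3.4 for $b=1$, this shows that $4/5$ is also the tight exponent for arbitrary instances when it is known that $\Gamma\ge1$.

## 6. Conclusions

We determined the cost of ranking the items of a robust knapsack before the protection level is known. Unlike an unknown capacity, an unknown protection level admits no constant guarantee independent of $\delta$. For large $\delta$, however, the loss is of smaller order than the price of robustness. The loss factor grows as $\delta^{5/6}$ in general, as $\delta^{4/5}$ for uniform deviations, and as $\delta^{1/2}$ when the most profitable item is available as an alternative. In each case, skipping items and adapting to observations improve the worst case by at most a constant factor. Fractional solutions and randomized lists reduce the loss to $(1+o(1))\ln\delta$.

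The constants in the three deterministic integer results have not been optimized, and these guarantees improve on those of [13] only for large $\delta$. Their exact values for small $\delta$ remain open. It is also open whether randomized adaptive policies can do substantially better than randomized lists.
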